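# Limits of Posterior Sampling in Episodic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yueh, Zhao, Nayyar and Jain proved that posterior sampling has expected regret $\tilde{\mathcal O}(HS\sqrt{ABHK})$ over $K$ episodes of a zero-sum Markov game with horizon $H$, $S$ states, and $A$ and $B$ actions for the learner and the opponent. Their bound grows with $B$, and it assumes that the opponent's actions are observed. Other algorithms are now known to avoid both restrictions. We show that posterior sampling can avoid neither, even with an exact posterior and an oblivious opponent. With observed actions, we construct games with $A=2$ and $S,H=\mathcal O(\log B)$ in which regret grows linearly for $B$ episodes. At $K=B$ this matches their bound up to logarithmic factors. With hidden actions, we show that the best exponent of $K$ in a bound polynomial in $S,A,H$ is exactly $B/(B+2)$. Both lower bounds hold for every learner that plays an equilibrium policy of a candidate model in each episode.

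*Index Terms:* Posterior Sampling, Markov Games, Regret Lower Bounds

## I. Introduction

A zero-sum Markov game describes two players with opposite interests who jointly control a Markov chain. A player who knows the model can secure the value of the game by dynamic programming. A player who does not must learn while facing an opponent, and its regret is the total amount by which it falls short of the value.

Posterior sampling draws a model from the posterior in each episode and acts as if that model were true. With a single agent, its regret has the minimax leading order under every prior [2]. Yueh et al. [1] studied the game version, which plays an equilibrium policy of the sampled game. They proved that, for every prior and every learning algorithm of the opponent,

$$\mathbb E[\mathrm{Regret}(K)]\le 37HS\sqrt{ABKH\log(SABKH)},\tag{1}$$

provided that the opponent's actions are observed. Liu et al. [3] have since given a different algorithm with regret $\tilde{\mathcal O}(H^{5/2}S\sqrt{AK})$ in our notation, for deterministic rewards. It never looks at the opponent's actions. One might therefore expect a better analysis to give posterior sampling a similar guarantee.

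In this paper we show that no analysis can. We consider two settings.

* **Observed actions**, as in [1]. Up to logarithmic factors, regret can be of order $HK$ until $K$ reaches $SB$. In particular, the exponent of $B$ in (1) cannot be lowered.
* **Hidden actions.** Up to factors polynomial in $S,A,B,H$ and $\log K$, the worst-case regret is $K^{B/(B+2)}$. Three opponent actions already rule out a $\sqrt K$ rate. When $B$ grows, learning can take exponentially many episodes.

The lower bounds exploit the fact that following one equilibrium for a whole episode can disclose the sampled game. The opponent replies in a way that is impossible in the sampled game but looks identical in all other candidate games. The learner then loses in almost every episode and tests only one candidate at a time.

*Related Literature:* The proof of (1) extends the single-agent analysis of [4]. Average-reward games are treated in [5], and centralized self-play in matrix games in [6]. The closest negative result is due to O'Donoghue et al. [7], who show that Thompson sampling can have linear regret in a matrix game. Their opponent knows the true game, and the learner's posterior ignores what the opponent's actions reveal. Our opponents have no side information and our posterior is exact.

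For hidden actions, Tian et al. [8] obtained regret of order $K^{2/3}$, which [3] improved to $\sqrt K$. Exponential lower bounds are proved in [8], [9] for a stronger benchmark, the best policy in hindsight. We borrow from them the idea that an opponent's randomness can mask the meaning of a state. Their bounds do not apply to the value of the game, which is efficiently learnable in the statistical sense.

Our upper bounds use the information-theoretic method of [10] and a Hellinger change of measure as in [11]. The new ingredient is a decoupling inequality for random polytopes (Lemma 4). Its proof adapts Dudley's argument for approximating convex bodies [12].

*Notation:* We write $[n]=\{1,\dots,n\}$, $\Delta_X$ for the probability simplex on $X$, and $\oplus$ for addition modulo 2. Norms and distances are Euclidean. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $\tilde{\mathcal O}$ hides logarithmic factors.

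## II. System Model

We use the model of [1]. A game $M$ has finite state and action spaces $\mathcal S,\mathcal A,\mathcal B$ of sizes $S,A,B$, a horizon $H$, and an initial distribution $\rho$. These are known. The transition kernel $\theta(s'|s,a,b)$ and the reward distributions may be unknown. Rewards lie in $[-1,1]$ and have means $\overline R^M(s,a,b)$. The players move simultaneously, with player 1 maximizing and player 2 minimizing. Their policies are maps $\mu:\mathcal S\times[H]\to\Delta_{\mathcal A}$ and $\nu:\mathcal S\times[H]\to\Delta_{\mathcal B}$.

### A. Dynamic game preliminaries

Let $J^M_{\mu,\nu}$ be the expected total reward in one episode. The equilibrium value functions satisfy $V^M_{H+1}=0$ and

$$V^M_h(s)=\max_{q\in\Delta_{\mathcal A}}\min_{b\in\mathcal B}\sum_a q(a)\Big[\overline R^M(s,a,b)+\sum_{s'}\theta(s'|s,a,b)V^M_{h+1}(s')\Big].\tag{2}$$

Let $DP_1(M)$ be a policy that attains the maximum at every $(s,h)$. Ties are broken by a fixed measurable rule, and our results hold for every such rule. Against every $\nu$, this policy earns at least $J^M_{eq}=\sum_s\rho(s)V_1^M(s)$.

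### B. Learning Algorithms and Regret definition

Let $\mathcal F_k$ denote player 1's history before episode $k$. With *observed actions* it contains the past states, rewards and actions of both players. With *hidden actions* player 2's actions are omitted.

Player 1 chooses $\mu_k$ from $\mathcal F_k$ and private randomness. Player 2 chooses $\nu_k$ from the full history and its own private randomness. It is told neither $\mu_k$ nor the true game $M^*$. We call its algorithm *oblivious* if it ignores the history. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=J^{M^*}_{eq}-J^{M^*}_{\mu_k,\nu_k}.$$

### C. Bayesian Framework

The game $M^*$ is drawn from a known prior $f_1$, and expectations include this draw. Let $f_k$ be the conditional law of $M^*$ given $\mathcal F_k$. With observed actions, this is the posterior used in [1]. With hidden actions it depends on player 2's algorithm, which we let player 1 know. A prior over opponents is a special case, because it defines one randomized algorithm.

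## III. Posterior sampling algorithm

**Algorithm 1** (posterior sampling for player 1 [1]). For $k=1,\dots,K$:

1. Draw $M_k\sim f_k$.
2. Play $\mu_k=DP_1(M_k)$ throughout episode $k$.
3. Condition on the new observations to obtain $f_{k+1}$.

Call an algorithm *proper* if each $\mu_k$ equals $DP_1(M)$ for some $M$ in the support of the prior, however $M$ is chosen. Algorithm 1 is proper. So are its variants that select from this support optimistically, or by an approximate or tempered posterior.

Our results follow. In them, $C$ is a sufficiently large universal constant.

**Theorem 1.** *Suppose actions are observed. Let $A,B\ge2$, $\ell=\lceil\log_2(SB)\rceil$ and $\min\{S,B,H\}\ge C\ell$. There are a prior and a deterministic oblivious opponent such that every proper algorithm satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{HK}{1024\,\ell}\qquad\text{for all }K\le\frac{SB}{C\ell}.$$

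**Theorem 2.** *Suppose actions are hidden. Let $A,K\ge2$, $B\ge3$ and $\min\{S,H\}\ge C(B+\log K)$. There are a prior and an oblivious opponent with i.i.d. policies such that every proper algorithm satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{H}{1024\,B}\,K^{B/(B+2)}.$$

In both theorems the prior has finite support, and the rewards are known and deterministic.

**Theorem 3.** *Suppose actions are hidden and $B\ge2$. For every prior and every opponent, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le C H^2S^2A^3\log^4(2SAK)\,K^{B/(B+2)}.$$

**Theorem 4.** *In either setting, for every prior and every opponent, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le4H\sqrt{A^H\,SHK\log A}.$$

**Remark 1.** In Theorem 1, take $A=2$, $S=H=\Theta(\log B)$ and $K=B$. The regret is $\Omega(B)$, the bound (1) is $\mathcal O(B\log^3B)$, and the algorithm of [3] has regret $\tilde{\mathcal O}(\sqrt B)$ on the same games. Thus no bound $\mathrm{poly}(S,A,H)B^uK^v$ with $u+v<1$ holds for posterior sampling.

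**Remark 2.** By Theorems 2 and 3, for each $B\ge3$ the infimum of the exponents $v$ for which $\mathrm{poly}(S,A,H)K^v$ bounds the hidden-action regret is $B/(B+2)$. The same holds for $B=2$, by Theorem 3 and the usual bandit lower bound [13]. For $B\ge5$ this exponent exceeds the $2/3$ of [8]. Taking $K=2^B$ gives games with $S,H=\mathcal O(B)$ whose average regret is still $\Omega(1)$ after $2^B$ episodes.

**Remark 3.** Theorem 4 shows that neither phenomenon occurs in matrix games. For $A=2$, it also shows that a logarithmic horizon is necessary for these lower bounds.

## IV. Analysis

Both lower bounds come from one family of games. Fix integers $d,m\ge1$ and set

$$Q=2^m,\qquad n=dm,\qquad \gamma=\frac1{16dQ^2},\qquad \mathcal Q=\Big\{0,\frac1Q,\dots,\frac{Q-1}Q\Big\}.$$

For $z\in\mathcal Q^d$, let $z[1],\dots,z[n]$ list the binary digits of $Qz_1,\dots,Qz_d$, coordinate by coordinate and least significant digit first.

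The game $M_z$ has $\mathcal A=\{0,1\}$ and $\mathcal B=\{0,\dots,d+1\}$. Larger $A$ and $S$ are obtained by copying an action and adding unreachable states. For $i\in[d]$ and $b\in\mathcal B$, define

$$p_z(0)=p_z(d+1)=\frac14+\frac{\|z\|^2}{16d},\qquad p_z(i)=p_z(0)-\frac{z_i}4,$$

$$c_z(b)=\frac34-p_z(b)+\frac18\mathbb 1\{b=d+1\}.$$

Then $0<p_z(b)<5/16$ and $0<c_z(b)<1$. There are two absorbing states, $\top$ and $\bot$. The reward is 1 in $\top$ and 0 in every other state. Play has three phases.

**Writing phase** (steps $1,\dots,9n$). The state consists of the step number and a register of nine bits $\alpha,\sigma_0,\dots,\sigma_7$, initially zero. The steps form $n$ blocks of nine. In block $j$:

* At the first step, the game moves to $\bot$ if $b=1$ and $a\ne z[j]$. Otherwise $a$ is written to $\alpha$.
* At the second step, $(b+z[j])\bmod 2$ is written to $\sigma_0$.
* At the other seven steps, $b\bmod2$ is written to $\sigma_1,\dots,\sigma_7$ in turn.

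**Branching step** (step $9n+1$). The state still holds the register. The possible next states are $g_0,\dots,g_d,o_0,o_1$, and we set $g_{d+1}=g_0$. Whatever player 1 does, action $b$ leads to $g_b$ with probability $1/2$, to $o_1$ with probability $c_z(b)/2$, and to $o_0$ otherwise.

**Payoff step** (step $9n+2$). State $o_1$ leads to $\top$ and $o_0$ leads to $\bot$. From $g_i$ the game moves to $\top$ with the probability shown below, where $p=p_z(i)$, and to $\bot$ otherwise.

| | $b\ne1$ | $b=1$ |
|---|---|---|
| $a=0$ | $0$ | $p/(1-p)$ |
| $a=1$ | $1$ | $0$ |

The game has at most $5200n$ states. Reaching $\top$ is worth $H'=H-9n-2$, which we assume is positive.

Call a policy of player 1 an *$x$-policy* if it plays $x[j]$ at the first step of each block $j$, and plays action 1 with probability $p_x(i)$ when the payoff step begins in $g_i$.

**Lemma 1.** *For every $z$, $J_{eq}^{M_z}=3H'/8$ and $DP_1(M_z)$ is a $z$-policy.*

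*Proof.* Measure values in units of $H'$. At $g_i$, playing 1 with probability $u$ guarantees $\min\{u,(1-u)p/(1-p)\}$. The unique maximizer is $u=p$, so the value is $p_z(i)$.

At the branching step, action $b$ is worth

$$\tfrac12\big(p_z(b)+c_z(b)\big)=\tfrac38+\tfrac1{16}\mathbb 1\{b=d+1\}.$$

The value there is $3/8$ for every register content. By backward induction it is $3/8$ throughout the writing phase. At the first step of block $j$, any weight on $a\ne z[j]$ gives less than $3/8$ against $b=1$. ∎

We next define the opponent. Its *seed* $\omega$ consists of independent uniform variables

$$\xi\in\{0,1\},\quad i\in[d],\quad t,t'\in\mathcal Q,\quad \kappa_{j,l}\in\{0,1\}\quad(j\in[n],\ 0\le l\le7).$$

For $x,z\in\mathcal Q^d$, let $U_i$ be the set of points of $\mathcal Q$ in $[\min(x_i,z_i),\max(x_i,z_i))$. There are $Q^2\|x-z\|^2$ triples $(i,t,t')$ with $t,t'\in U_i$. Let $\mathcal T(x,z)$ be this set of triples with its lexicographically first element removed, if it has one. Against an $x$-policy, the opponent's intended branching action is

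$$b=\begin{cases} i&\text{if }\xi=0\text{ and }t<x_i,\\ d+1&\text{if }\xi=1\text{ and }(i,t,t')\in\mathcal T(x,z),\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

The opponent starts the episode knowing neither $x$ nor $z$, and it must use a Markov policy. It can nevertheless compute (3) in the register, in encrypted form.

**Lemma 2.** *There are deterministic policies $\nu_\omega$, depending only on $\omega$ and the current state, with the following properties. Suppose an $x$-policy is played in $M_z$ against $\nu_\omega$ with a random seed.*

1. *The $8n$ bits written to $\sigma_0,\dots,\sigma_7$ are i.i.d. uniform and independent of the state after branching.*
2. *That state is $g_i$ with probability $x_i/(4d)$ for $i\in[d]$, $o_1$ with probability $\bar c/2$, $o_0$ with probability $(1-\bar c)/2$, and $g_0$ otherwise. Here*
$$\bar c=\frac12+\frac{\|x\|^2}{16d}-\gamma\,\mathbb 1\{x\ne z\}.\tag{4}$$
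3. *The expected total reward is $H'\big(\frac38-\frac\gamma2\mathbb 1\{x\ne z\}\big)$.*

*Proof.* Consider seven binary flags. Six record whether $t<y_i$, $t\le y_i$ and $t'<y_i$, for $y=x$ and $y=z$. The seventh records whether $x$ and $z$ differ in a coordinate before $i$.

The flags and the seed determine (3). Indeed, $t\in U_i$ if and only if exactly one of $t<x_i$ and $t<z_i$ holds, and likewise for $t'$. Such a triple is the removed one exactly when $t=t'$, $t\le x_i$, $t\le z_i$, and no earlier coordinate differs.

Each flag can be updated in block $j$ from its old value, the seed, $x[j]$ and $z[j]$. This is clear for the seventh. A comparison flag starts at the value it should have in case of equality. At each digit where $y_i$ differs from the threshold, the flag is overwritten by the digit of $y_i$. The most significant difference comes last, so the final value is correct.

We now specify $\nu_\omega$. At the second step of block $j$ it plays $\kappa_{j,0}$. At the step that writes $\sigma_l$, for $l\in[7]$, it reads from the state

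$$x[j]=\alpha,\qquad z[j]=\sigma_0\oplus\kappa_{j,0},\qquad \text{old flag }l=\sigma_l\oplus\kappa_{j-1,l},$$

using the flag's initial value when $j=1$. It then plays the updated flag plus $\kappa_{j,l}$, modulo 2. At the branching step it decodes the flags and plays (3). At every other step it plays 0.

Each written bit is masked by its own $\kappa_{j,l}$. Hence these bits are i.i.d. uniform conditionally on $(\xi,i,t,t')$, which proves part 1.

Under (3),

$$\mathbb P(b=i)=\frac{x_i}{2d}\quad(i\in[d]),\qquad \mathbb P(b=d+1)=\frac{\|x-z\|^2-Q^{-2}\mathbb 1\{x\ne z\}}{2d}.$$

It follows that

$$\mathbb E[c_z(b)]=\frac12+\frac{-\|z\|^2+2\langle x,z\rangle+\|x-z\|^2-Q^{-2}\mathbb 1\{x\ne z\}}{16d}=\bar c.$$

This proves part 2.

At $g_i$ the opponent plays 0, so the $x$-policy reaches $\top$ with probability $p_x(i)$. Moreover,

$$\mathbb E[p_x(b)]=\frac14+\frac{\|x\|^2}{16d}-\frac{\|x\|^2}{8d}.$$

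Averaging this with $\bar c$ gives part 3. ∎

**Lemma 3.** *Let $z$ be uniform on $\mathcal Q^d$ and let actions be hidden. Suppose player 2 uses $\nu_\omega$ with a fresh seed in every episode, and player 1 uses an $x_k$-policy in episode $k$, chosen from its history and private randomness. If $K\le Q^{d+4}$, then $\mathbb E[\mathrm{Regret}(K)]\ge\gamma H'K/8$.*

*Proof.* We follow the bandit lower bound of [13]. By Lemma 2, the law of player 1's observations in episode $k$ depends on $z$ only through the indicator in (4).

Let $\mathbb P_z$ be the law of its choices and observations given $z$. Let $\mathbb P_\circ$ be the law obtained by always setting that indicator to 1. These laws have the same null sets, so the algorithm is well defined under $\mathbb P_\circ$.

Let $N_z$ count the episodes with $x_k=z$. The two laws differ only in those episodes, and only in the choice between $o_0$ and $o_1$. With $c=\frac12+\frac{\|z\|^2}{16d}\in[\frac12,\frac9{16}]$, the chain rule gives

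$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_z)\le\mathbb E_\circ[N_z]\,\frac{\gamma^2}{2c(1-c)}\le3\gamma^2\,\mathbb E_\circ[N_z].$$

Since $\sum_zN_z=K$, Pinsker's and Jensen's inequalities yield

$$\frac1{Q^d}\sum_z\mathbb E_z[N_z]\le\frac K{Q^d}+K\sqrt{\frac{3\gamma^2K}{2Q^d}}\le\frac K2+\frac K4.$$

Thus the expected number of episodes with $x_k\ne z$ is at least $K/4$. By Lemmas 1 and 2, each has expected regret $\gamma H'/2$, and the others have expected regret zero. ∎

### A. Proof of Theorem 1

We move the seeds into the unknown transition kernel, so that seeing the opponent's actions no longer helps.

Take $m=1$ and $d=\ell$. Let $S_0\le5200\ell$ be the number of states of $M_z$, and let $G$ be the largest power of two with $G(S_0+1)\le S$. Place $G$ copies of $M_z$, all with the same $z$, at the leaves of a binary tree. Play starts at the root, and the parity of player 2's action selects the child. Reaching $\top$ is now worth $H'=H-\log_2G-9\ell-2\ge H/2$.

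Player 2 has the $d+2$ original actions and $B-d-2\ge B/2$ extra actions. The prior draws $z$ uniformly, and draws an independent seed $\omega(g,b)$ for every copy $g$ and extra action $b$. At a state $s$ of copy $g$, the extra action $b$ has exactly the effect of the original action $\nu_{\omega(g,b)}(s)$.

At every state the extra actions duplicate original ones, so (2) is unchanged. By Lemma 1, every game in the support has value $3H'/8$. Moreover, a proper algorithm plays, in each episode $k$, an $x_k$-policy in all copies for some $x_k$.

The number of pairs $(g,b)$ is at least $SB/(4(S_0+1))\ge SB/(C\ell)$. Fix an ordering of them. In episode $k$, player 2 takes the $k$th pair, steers to copy $g$, and plays $b$ for the rest of the episode.

These actions are fixed in advance and carry no information. The seed $\omega(g,b)$ has affected no earlier episode, so it is independent of $(z,\mathcal F_k,\mu_k)$. Player 1 therefore faces exactly the experiment of Lemma 3. We have $K\le SB\le Q^{d+4}$ and $\gamma=1/(64\ell)$, so the expected regret is at least $HK/(1024\ell)$. ∎

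### B. Hidden Actions/Proof of Theorem 2

Take $d=B-2$ and $m=\lceil(\log_2K)/(B+2)\rceil$. Then $n\le B+\log_2K$, so $M_z$ has at most $S$ states and $H'\ge H/2$. Also $K\le Q^{d+4}$ and $Q\le2K^{1/(B+2)}$. The latter gives $\gamma\ge K^{-2/(B+2)}/(64B)$, and Lemma 3 completes the proof. ∎

### C. Proof of Theorem 3

At each state, the expected outcomes that the opponent can produce form a polytope with at most $B$ vertices. Unless the learner is gaining information, its prediction lies near the polytope of an independent posterior sample. Regret, however, depends on the sample being played, which is correlated with the prediction. The next lemma bounds the cost of this correlation.

**Lemma 4.** *Let $B\ge2$. For $t$ in a set of at most $L$ elements and $w$ in a finite set, let $\mathcal C_t(w)$ be the convex hull of $B$ points in a Euclidean unit ball. Let $(T,X,W)$ have any joint law with $\|X\|\le1$. Let $W'$ have the law of $W$ and be independent of $(T,X,W)$. If $\mathbb E[\mathrm{dist}^2(X,\mathcal C_T(W'))]\le\eta$, then for every $K\ge1$,*

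$$\mathbb E[\mathrm{dist}(X,\mathcal C_T(W))]\le\frac1K+36\log(2K)\,(BL\eta)^{2/(B+2)}.$$

*Proof.* See Appendix A. ∎

*Discretization.* Within an episode, let $Y_h=\frac12(r_h,\mathbf 1_{s_{h+1}})\in\mathbb R^{S+1}$ for $h<H$, where $\mathbf 1_s$ is a coordinate vector. Let $Y_H=\frac12(r_H,0)$. Write $y^M_h(s,a,b)$ for the mean of $Y_h$ in $M$ given $(s,a,b)$. All these vectors lie in the unit ball.

Let $W(M)$ be the table of these means, with each coordinate rounded toward zero to a multiple of $((S+1)K)^{-1/2}$. Rounding moves each vector by at most $\epsilon=K^{-1/2}$. Put $W^*=W(M^*)$ and $W_k=W(M_k)$. The entropy of $W^*$ is at most

$$\Gamma=SAB(S+1)\log\big(1+\sqrt{(S+1)K}\big).$$

The maximizers in (2) form a polytope cut from $\Delta_{\mathcal A}$ by $B$ inequalities. Each of its vertices therefore has at most $B+1$ nonzero entries. Without changing the law of play, we may assume that player 1 first draws such a vertex $q_h$ with mean $\mu_k(s_h,h)$, and then draws $a_h\sim q_h$.

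Obtain $\tilde q_h$ by setting the entries of $q_h$ below $1/(AK)$ to zero and rounding the others down to powers of two. Then

$$\tilde q_h\le q_h\le2\tilde q_h+\frac1{AK}.\tag{5}$$

The pair $T=(s_h,\tilde q_h)$ takes at most $L=S(1+A\log_2(4AK))^{B+1}$ values.

Let $D_k$ contain everything that player 1 draws or sees in episode $k$, including $M_k$, and let $I_k=I(W^*;D_k\mid\mathcal F_k)$. The private draws affect the game only through player 1's actions. They are therefore conditionally independent of $M^*$ given $\mathcal F_{k+1}$, and the chain rule gives

$$\sum_{k=1}^K I_k\le\Gamma.\tag{6}$$

*Regret as a distance.* Fix $k$ and $h$. Let $\mathcal G$ consist of $\mathcal F_k$ and the part of $D_k$ up to and including $q_h$. Define arrays $X$ and $X^*$, indexed by $a\in\mathcal A$, by

$$X(a)=\mathbb E[y_h^{M^*}(s_h,a,b_h)\mid\mathcal G],\qquad X^*(a)=\mathbb E[y_h^{M^*}(s_h,a,b_h)\mid\mathcal G,W^*].$$

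For weights $q$, let $\|X\|_q^2=\sum_aq(a)\|X(a)\|^2$, and let $\mathrm{dist}_q$ be the associated distance. At the state $s_h$, a table $w$ provides one such array for each $b\in\mathcal B$. Let $\mathcal C(w)$ be their convex hull.

Set

$$e_{k,h}=V_h^{M_k}(s_h)-\mathbb E[r_h+V_{h+1}^{M_k}(s_{h+1})\mid\mathcal G].$$

Since $\mathbb E[J_{eq}^{M^*}]=\mathbb E[J_{eq}^{M_k}]$, telescoping gives $\mathbb E[\Delta_k]=\sum_h\mathbb E[e_{k,h}]$.

Let $v=2(1,V_{h+1}^{M_k})$, so that $\|v\|\le2H\sqrt S$. Given $\mathcal G$, the action $a_h$ is independent of $(M^*,b_h)$. The conditional expectation in $e_{k,h}$ is therefore $\sum_aq_h(a)\langle v,X(a)\rangle$. Since $q_h$ is a maximizer in (2),

$$V_h^{M_k}(s_h)\le\sum_aq_h(a)\langle v,y_h^{M_k}(s_h,a,b)\rangle\qquad\text{for all }b.$$

This inequality also holds for mixtures over $b$. Cauchy–Schwarz and (5) now give

$$e_{k,h}\le2H\sqrt S\big(\mathrm{dist}_{q_h}(X,\mathcal C(W_k))+\epsilon\big)\le6H\sqrt S\big(\mathrm{dist}_{\tilde q_h}(X,\mathcal C(W_k))+\epsilon\big).\tag{7}$$

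*Distance to an independent sample.* The vectors $X(a_h)$ and $X^*(a_h)$ are the conditional means of $Y_h$ given $(\mathcal G,a_h)$ and $(\mathcal G,a_h,W^*)$. By Pinsker's inequality,

$$\mathbb E\|X-X^*\|_{q_h}^2\le2I(W^*;Y_h\mid\mathcal G,a_h)\le2I_k.$$

Mixing the arrays of $W^*$ with the weights $\mathbb P(b_h=b\mid\mathcal G,W^*)$ shows that $\mathrm{dist}_{q_h}(X^*,\mathcal C(W^*))\le\epsilon$. Hence

$$\mathbb E[\mathrm{dist}^2_{\tilde q_h}(X,\mathcal C(W^*))]\le4I_k+2/K.$$

Given $\mathcal F_k$, let $W'$ have the law of $W^*$ and be independent of $D_k$. For probability laws $P,P'$ and a function $0\le\phi\le4$, we have

$$\int\phi\,dP'\le2\int\phi\,dP+8\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le2\int\phi\,dP+8\,\mathrm{KL}(P\|P').$$

Apply this to the conditional laws of $(D_k,W^*)$ and $(D_k,W')$, whose expected KL divergence is $I_k$. We obtain

$$\mathbb E[\mathrm{dist}^2_{\tilde q_h}(X,\mathcal C(W'))]\le\eta_k:=16I_k+4/K.\tag{8}$$

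*Summation.* Given $\mathcal F_k$, the table $W'$ also has the law of $W_k$. Scaling block $a$ by $\sqrt{\tilde q_h(a)}$ turns $\mathrm{dist}_{\tilde q_h}$ into Euclidean distance in the unit ball. So Lemma 4 applies conditionally on $\mathcal F_k$, with $T=(s_h,\tilde q_h)$ and $W=W_k$.

Put $\beta=2/(B+2)$. By (6), $\sum_k\eta_k\le20\Gamma$. Combining (7), (8), Lemma 4 and Jensen's inequality gives

$$\mathbb E[\mathrm{Regret}(K)]\le6H^2\sqrt S\Big[\sqrt K+1+36\log(2K)(20BL\Gamma)^\beta K^{1-\beta}\Big].$$

Finally, $\beta\le1/2$, $\beta(B+1)\le2$ and $B^{2\beta}\le3$. Thus

$$(20BL\Gamma)^\beta\le3\big(1+A\log_2(4AK)\big)^2\sqrt{20S\Gamma/B}=\mathcal O\big(S^{3/2}A^{5/2}\log^{5/2}(2SAK)\big),$$

and the theorem follows. ∎

### D. Proof of Theorem 4

Draw a deterministic policy $\pi^*$ by sampling each action $\pi^*(s,h)$ independently from $DP_1(M^*)$. We may regard player 1 as drawing $\pi_k$ from $\mu_k$ in the same way. Condition on $\mathcal F_k$. Then $\pi_k$ has the law of $\pi^*$ and is independent of $(M^*,\pi^*,\nu_k)$. Also $\mathbb E[J^{M^*}_{\pi^*,\nu_k}]\ge\mathbb E[J^{M^*}_{eq}]$.

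Let $\tau=(s_h,a_h,r_h)_{h\le H}$. For each fixed sequence in $\mathcal A^H$, take the law of $\tau$ when player 1 plays that sequence, conditionally on $\pi^*=\pi$. Let $\Lambda_\pi$ be the sum of these laws, a measure of mass $A^H$. Put $\bar\Lambda=\mathbb E[\Lambda_{\pi^*}]$ and $u_\pi=\sqrt{d\Lambda_\pi/d\bar\Lambda}$.

Let $\chi_\pi(\tau)$ indicate that the actions in $\tau$ agree with $\pi$, and put $\bar\chi=\mathbb E[\chi_{\pi^*}]$. Given $\pi^*=\pi$, playing $\pi$ produces the law $\chi_\pi\Lambda_\pi$, and playing $\pi_k$ produces $\bar\chi\Lambda_\pi$. We have $0\le H-\sum_hr_h\le2H$ and $1-u^2\le2|1-u|$. With the convention $0/0=0$, it follows that

$$\begin{aligned}\mathbb E[\Delta_k]&\le\mathbb E\int\Big(H-\sum_hr_h\Big)\chi_{\pi^*}(1-u_{\pi^*}^2)\,d\bar\Lambda\\&\le4H\Big(\mathbb E\int\frac{\chi_{\pi^*}}{\bar\chi}\,d\bar\Lambda\Big)^{1/2}\Big(\mathbb E\int\bar\chi\,(1-u_{\pi^*})^2\,d\bar\Lambda\Big)^{1/2}\\&\le4H\sqrt{A^H\,I(\pi^*;\tau)}.\end{aligned}$$

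The last step bounds squared Hellinger distance by KL divergence. In expectation, the information terms sum over episodes to at most the entropy of $\pi^*$, which is at most $SH\log A$. Cauchy–Schwarz completes the proof. ∎

## V. Conclusions

The guarantee of [1] needs both its dependence on $B$ and its assumption of observed actions. With observed actions, it is attained up to logarithmic factors at $K=B$ on games where another algorithm has roughly the square root of that regret. With hidden actions, the exponent of posterior sampling is $B/(B+2)$, and no proper algorithm has a smaller one. For $B\ge3$, a $\sqrt K$ rate therefore requires policies other than the equilibrium policies of the candidate games.

Our lower bounds use correlated priors and a designed opponent. They do not cover product Dirichlet priors or self-play, and Theorem 1 makes no claim for $K\gg SB$. We also do not determine whether the period of linear regret in Theorem 1 can be lengthened by a further factor of $A$.

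## Appendix A: Proof of Lemma 4

We need a packing bound.

**Lemma 5.** *Let $B\ge2$ and $0<\delta\le2$. Let $\mathcal C_1,\dots,\mathcal C_n$ each be the convex hull of $B$ points in the unit ball. Suppose points $x_1,\dots,x_n$ satisfy $\mathrm{dist}(x_i,\mathcal C_i)>\delta$ for all $i$, and $\mathrm{dist}(x_j,\mathcal C_i)\le\delta/4$ for all $j\ne i$. Then*

$$n\le N_\delta:=6B(36/\delta)^{(B-2)/2}.$$

*Proof.* See Appendix B. ∎

Fix $\delta\in(0,2]$ and let $N=\lfloor N_\delta\rfloor$. Let $E_t$ be the event that $T=t$ and $\mathrm{dist}(X,\mathcal C_t(W))>\delta$. If $\mathbb P(E_t)>0$, draw $2N$ independent pairs $(X_i,W_i)$ from the law of $(X,W)$ given $E_t$.

Call an ordered pair $(i,j)$ with $i\ne j$ *far* if $\mathrm{dist}(X_j,\mathcal C_t(W_i))>\delta/4$. At least $N$ pairs are far. Otherwise, deleting one index from each far pair would leave more than $N$ indices with no far pair, contradicting Lemma 5. By symmetry, each pair is far with probability at least $1/(4N)$.

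Extend $W'$ to an independent copy $(T',X',W')$ of the whole triple. Restricting to the disjoint events on which both triples lie in $E_t$, we obtain

$$\eta\ge\frac{\delta^2}{16}\cdot\frac1{4N}\sum_t\mathbb P(E_t)^2\ge\frac{\delta^2}{64N_\delta L}\Big(\sum_t\mathbb P(E_t)\Big)^2.$$

With $\delta_0=36(BL\eta)^{2/(B+2)}$, this gives

$$\mathbb P\big(\mathrm{dist}(X,\mathcal C_T(W))>\delta\big)\le\min\big\{1,(\delta_0/\delta)^{(B+2)/4}\big\}\le\delta_0/\delta,$$

where the last step uses $B\ge2$. The distance is at most 2. Integrating over $\delta\in[1/K,2]$ bounds its mean by $1/K+\delta_0\log(2K)$. ∎

## Appendix B: Proof of Lemma 5

We may assume $n\ge3$. Below, all indices range over $2,\dots,n$.

Let $y_j$ be the point of $\mathcal C_1$ nearest to $x_j$, and let $F_i=\mathrm{conv}\{y_j:j\ne i\}$. Every $y_j$ with $j\ne i$ is within $\delta/2$ of $\mathcal C_i$. By convexity, so is every point of $F_i$. On the other hand, $\mathrm{dist}(y_i,\mathcal C_i)>3\delta/4$. Hence $\mathrm{dist}(y_i,F_i)>\delta/4$.

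Work in the affine hull of $\mathcal C_1$, whose dimension $D$ satisfies $1\le D\le B-1$. Let $u_i$ be the unit vector pointing to $y_i$ from its nearest point in $F_i$. Then $\langle u_i,y_i-y_j\rangle>\delta/4$ for $j\ne i$. The points $\zeta_i=y_i+u_i$ therefore satisfy

$$\|\zeta_i-\zeta_j\|^2\ge2\langle u_i-u_j,y_i-y_j\rangle>\delta.$$

So the open balls of radius $r=\sqrt\delta/2<1$ around them are disjoint.

Let $F$ be the convex hull of all the $y_j$, and let $F^s$ be its closed $s$-neighborhood. Since $y_i$ maximizes $\langle u_i,\cdot\rangle$ on $F$, we have $\mathrm{dist}(\zeta_i,F)=1$. All the balls thus lie in $F^{1+r}\setminus F^{1-r}$.

The set $F^{1+r}$ lies in a ball of radius 3. Shrinking it toward a point of $F$ by the factor $\lambda=(1-r)/(1+r)$ maps it into $F^{1-r}$. Since $1-\lambda\le2r$, comparing volumes gives

$$(n-1)r^D\le(1-\lambda^D)3^D\le2Dr\,3^D.$$

Therefore $n\le1+6D(36/\delta)^{(D-1)/2}\le N_\delta$. ∎
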